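# The exact order of the error in the normal and chi-square approximation of quadratic forms with random vectors of increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the squared norm of a shifted and normalized sum of independent and identically distributed centered random vectors with finite second moments. Its Kolmogorov distance from the approximating normal law is bounded from above and from below, for every sample size, dimension and distribution. The two bounds agree up to absolute constants and an explicit remainder. For $n$ vectors of dimension $r$ with identity dispersion matrix and no shift, the remainder is at most $\sqrt r/n$. Matching bounds are also given for the approximation by a Gaussian quadratic form; here the upper bound requires the largest eigenvalue of the dispersion matrix to be at most $1/400$ of its euclidean norm. The results contain both central limit theorems of Peng and Schick (2018). They give necessary and sufficient conditions for asymptotic normality whenever the remainder tends to zero.

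**Key words:** Berry–Esseen bound; reversed Berry–Esseen bound; Lindeberg condition; chi-square approximation; heavy tails; increasing dimension.

## 1. Introduction

For each $n$, consider independent copies $\xi_{n,1},\dots,\xi_{n,n}$ of a centered $r_n$-dimensional random vector with dispersion matrix $V_n\ne0$, and a vector $\mu_n$ of the same dimension. Write $\rho_n$ for the largest eigenvalue of $V_n$ and set
$$\sigma_n^2=\operatorname{trace}(V_n^2),\qquad \theta_n=\frac{\mu_n^\top V_n\mu_n}{\sigma_n^2},\qquad \tilde\xi_n=n^{-1/2}\sum_{j=1}^n\xi_{n,j}.$$
Our object is the statistic
$$T_n=\frac{|\tilde\xi_n+\mu_n|^2-|\mu_n|^2-\operatorname{trace}(V_n)}{\sigma_n}$$
and the accuracy of the limit relation
$$T_n/\sqrt2\implies N(0,1).\tag{1.1}$$
We also compare $T_n$ with $T_n^*=(|G_n|^2-\operatorname{trace}(V_n))/\sigma_n$, where $G_n$ is $N(0,V_n)$. For idempotent $V_n$ this is the chi-square approximation. The two errors are
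$$\Delta_n=\sup_x|P(T_n\le x)-\Phi(x/\sqrt2)|,\qquad \Delta_n^*=\sup_x|P(T_n\le x)-P(T_n^*\le x)|.$$

Improving on Portnoy (1988), Peng and Schick (2018) proved (1.1) when $\rho_n=O(1)$, $\sigma_n\to\infty$ and $\theta_n\to0$, under either of two further assumptions. Their Theorem 1 uses
$$\operatorname{Var}(|\xi_{n,1}|^2)=o(n\sigma_n^2),\quad \operatorname{Var}(\xi_{n,1}^\top V_n\xi_{n,1})=o(n\sigma_n^4),\quad E[(\xi_{n,1}^\top\xi_{n,2})^4]=o(n^2\sigma_n^4),\tag{1.2}$$
and their Theorem 2 uses
$$\operatorname{trace}(V_n)=O(\sigma_n^2),\qquad L_n(\epsilon)=E[|\xi_{n,1}|^2\mathbf 1[|\xi_{n,1}|>\epsilon\sqrt n]]\to0,\quad\epsilon>0.\tag{1.3}$$

For $\mu_n=0$, bounds on $\Delta_n^*$ of order $1/n$, with constants depending on the dispersion matrix, are due to Bentkus and Götze (1997) and Götze and Zaitsev (2014). Bounds for growing dimension were given by Xu, Zhang and Wu (2019) and Fang and Koike (2024). The closest result known to us is that of Naumov, Samsonov, Spokoiny and Ulyanov (2026). In our setting with $\mu_n=0$ it reads
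$$\Delta_n^*\le C\,\frac{E[|\xi_{n,1}|^4]}{n\sigma_n^2},\tag{1.4}$$
provided the eigenvalues after the four largest contribute at least a fixed fraction of $\sigma_n^2$. They show by examples that this order can be attained.

We ask instead for the size of the error for each individual distribution, with no moments beyond the second. Let $\tau(y)=\max(-1,\min(y,1))$ and define
$$Y_{n,j}=\frac{|\xi_{n,j}|^2-\operatorname{trace}(V_n)+2\sqrt n\,\mu_n^\top\xi_{n,j}}{n\sigma_n}.$$
The leading terms are
$$\delta_n=nE[\tau^2(Y_{n,1})]+n|E[\tau(Y_{n,1})]|\qquad\text{and}\qquad\gamma_n=\frac{\operatorname{trace}(V_n^3)}{\sigma_n^3}.$$
The remainder is
$$\eta_n=\min\Big(\frac{\operatorname{trace}(V_n)}{n\sigma_n}+\theta_n,\ \omega_n\Big),$$
where the possibly infinite number $\omega_n$ is
$$\omega_n=\frac{E[(\xi_{n,1}^\top V_n\xi_{n,1})^2]}{n\sigma_n^4}+\frac{E[|\xi_{n,1}^\top\xi_{n,2}|^3]}{n\sigma_n^3}+\frac{E[(\xi_{n,1}^\top\xi_{n,2})^4]}{n^2\sigma_n^4}.$$
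Note that $\eta_n\ge1/n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *For every $n$, every $\mu_n$ and every centered distribution with finite second moments and $V_n\neq0$,*
$$c\,(\min(1,\delta_n)+\gamma_n)-\eta_n\le\Delta_n\le C(\delta_n+\gamma_n+\eta_n).$$

Since $(\rho_n/\sigma_n)^3\le\gamma_n\le\rho_n/\sigma_n$, this gives the following criterion.

**Corollary 1.** *Suppose $\eta_n\to0$. Then (1.1) holds if and only if $\delta_n\to0$ and $\rho_n=o(\sigma_n)$.*

The term $\gamma_n$ disappears when the normal law is replaced by the law of $T_n^*$.

**Theorem 2.** *In the setting of Theorem 1,*
$$\Delta_n^*\ge c\min(1,\delta_n)-\eta_n.$$
*If also $\rho_n\le\sigma_n/400$, then*
$$\Delta_n^*\le C(\delta_n+\eta_n).$$

The model for these statements is the theory of two-sided bounds for sums of real random variables; see Hall (1982) and Hall and Barbour (1984). Our treatment of characteristic functions adapts the symmetrization of Götze (1979), the Gaussian comparison of Yurinskii (1982), and the block splitting and multiplicative inequalities of Bentkus and Götze (1997, 1999). The versions we need are proved below.

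Section 2 works out an example. Section 3 compares the theorems with earlier results and finds the optimal growth of the dimension under moment conditions. Section 4 contains five lemmas, and Section 5 the proofs of the theorems.

## 2. A first example

Let $\chi(y)=\min(y^2,|y|)=\tau^2(y)+|y-\tau(y)|$. As $Y_{n,1}$ is centered, we have
$$\delta_n\le nE[\chi(Y_{n,1})],\quad\text{with equality if }Y_{n,1}\ge-1.\tag{2.1}$$

Take $\mu_n=0$ and $\xi_{n,1}=RU_n$. Here $U_n$ is centered, has dispersion matrix $I_{r_n}$ and satisfies $|U_n|^2=r_n$. The variable $R$ is independent of $U_n$ and has a fixed law with $E[R^2]=1$ and $P(R^2=1)<1$. Assume that $r_n$ and $a_n=n/\sqrt{r_n}$ tend to infinity.

Then $Y_{n,1}=(R^2-1)/a_n$, and (2.1) gives $\delta_n\ge(r_n/n)E[\chi(R^2-1)]$ for large $n$. Thus $\eta_n\le1/a_n=o(\min(1,\delta_n))$. Writing $\asymp$ for equality of orders, we conclude
$$\Delta_n^*\asymp\min(1,\delta_n),\qquad\Delta_n\asymp\min(1,\delta_n)+r_n^{-1/2}.$$
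If $P(R^2>x)\asymp x^{-p}$ as $x\to\infty$, then integration gives
$$\delta_n\asymp\begin{cases}r_n^{p/2}n^{1-p},&1<p<2,\\ (r_n/n)\log a_n,&p=2,\\ r_n/n,&p>2.\end{cases}$$
In the first two cases the right-hand side of (1.4) is infinite.

## 3. Discussion of the results

**Remark 1.** Theorem 1 contains both theorems of Peng and Schick (2018). Their standing assumptions give $\gamma_n\to0$ and $\theta_n\to0$.

Under (1.2) we have $\delta_n\le nE[Y_{n,1}^2]\to0$. Also $\omega_n\to0$, because the middle term of $\omega_n$ is at most the square root of the last.

For (1.3), note that $\chi(x+y)\le4\chi(x)+4\chi(y)$ and that $\chi$ is within a factor two of a convex function. Hence (2.1) and Jensen's inequality give
$$\delta_n\le C\big(nE[\chi(|\xi_{n,1}|^2/(n\sigma_n))]+\theta_n\big)\le C\Big(\frac{\epsilon^2\operatorname{trace}(V_n)}{\sigma_n^2}+\frac{L_n(\epsilon)}{\sigma_n}+\theta_n\Big),\quad\epsilon>0.$$
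Thus $\delta_n\to0$. Moreover $\eta_n\to0$, since $\operatorname{trace}(V_n)\le n+L_n(1)$.

**Remark 2.** For $\mu_n=0$ we have
$$\delta_n+\eta_n\le\frac{\operatorname{Var}(|\xi_{n,1}|^2)}{n\sigma_n^2}+\frac{\operatorname{trace}(V_n)}{n\sigma_n}\le\frac{E[|\xi_{n,1}|^4]}{n\sigma_n^2}.$$
So the upper bound of Theorem 2 is never of larger order than (1.4). It can be much smaller even for bounded vectors. If $V_n=I_{r_n}$ and $|\xi_{n,1}|^2=r_n$, it is $O(\sqrt{r_n}/n)$ in place of $O(r_n/n)$. On the other hand, Naumov et al. (2026) allow unequal distributions and ranks as low as five, which we do not. We have not tried to optimize the number 400.

**Remark 3.** The remainder cannot be omitted on either side. Let $\mu_n=0$ and let $U_n$ be uniformly distributed on the $2r_n$ signed coordinate vectors of length $\sqrt{r_n}$.

If $\xi_{n,1}=U_n$ and $r_n\le n^2$, then $\delta_n=0$. But $T_n$ lives on a lattice with spacing $\sqrt{r_n}/n$ and satisfies $P(|T_n|\le2)\ge1/2$. It therefore has an atom of mass at least $\sqrt{r_n}/(10n)$. Both errors are then at least $\eta_n/20$, and they are of larger order than $\gamma_n$ if $r_n/n\to\infty$.

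Now let $r_n/n^2\to\infty$ and $\xi_{n,1}=(1+\zeta\sqrt{2n/r_n})^{1/2}U_n$ with an independent random sign $\zeta$. With probability tending to one the observations are orthogonal, and then $T_n/\sqrt2$ is a normalized sum of $n$ random signs. Thus (1.1) holds although $\delta_n=2$.

For idempotent matrices of moderate rank the remainder is absorbed by $\gamma_n$.

**Corollary 2.** *There is an absolute constant $c_1>0$ with the following property. If $\mu_n=0$ and $V_n$ is idempotent with rank $1\le q_n\le c_1n$, then $\Delta_n$ lies between two absolute constant multiples of*
$$q_n^{-1/2}+\min\Big(1,\ nE\Big[\chi\Big(\frac{|\xi_{n,1}|^2-q_n}{n\sqrt{q_n}}\Big)\Big]\Big).$$

This follows from Theorem 1, (2.1) and $\eta_n\le\sqrt{q_n}/n\le c_1\gamma_n$.

**Corollary 3.** *Let $1<p\le2$, $K\ge4$, $\mu_n=0$, $r_n\to\infty$ and $r_n=o(n^2)$. Over the centered distributions with $V_n=I_{r_n}$ and $E[|\xi_{n,1}|^{2p}]\le Kr_n^p$, one has*
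$$\sup\Delta_n^*\asymp\min(1,r_n^{p/2}n^{1-p}).$$
*In particular, (1.1) holds for all sequences of such distributions if and only if $r_n=o(n^{2-2/p})$.*

*Proof.* The upper bound follows from Theorem 2, $\chi(y)\le|y|^p$ and $\sqrt{r_n}/n\le r_n^{p/2}n^{1-p}$.

For the lower bound take $\xi_{n,1}=R_nU_n$ as in Section 2, now with $R_n^2=1+a_n(B_n-a_n^{-p})$ and $B_n$ a Bernoulli variable with mean $a_n^{-p}$. Then $E[|R_n|^{2p}]\le4$ and $Y_{n,1}=B_n-a_n^{-p}$. Hence $\delta_n\sim na_n^{-p}=r_n^{p/2}n^{1-p}$. Since $na_n^{1-p}\ge\sqrt{r_n}$, we have $\eta_n=o(\min(1,\delta_n))$, and Theorem 2 applies. □

For $p<2$, Corollary 3(d) of Peng and Schick (2018) requires $r_n=o(n^{1-1/p})$. The optimal exponent is twice as large.

## 4. Auxiliary lemmas

Random signs are always symmetric and independent of each other and of everything else. We write $\|\cdot\|$ for the operator norm and set $c_0=1/400$.

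**Lemma 1.** *Let $A$ be a real matrix and let $x_1,x_2,\dots$ be the eigenvalues of $AA^\top$. Let $H(A)$ be the sum of the fourth powers of the euclidean norms of all rows and columns of $A$. Then, for vectors $\zeta,\zeta'$ of random signs and arbitrary real functions $f,f'$,*
$$\big|E\big[\exp\{i(\zeta^\top A\zeta'+f(\zeta)+f'(\zeta'))\}\big]\big|^4\le\prod_k(1+4x_k)^{-1/2}+CH(A)^{320}.$$

*Proof.* Let $z$ and $z'$ be independent, each a difference of two independent sign vectors. Two applications of the Cauchy–Schwarz inequality bound the left-hand side by
$$E[\exp(iz^\top Az')]=E\Big[\prod_j\cos^2((Az')_j)\Big]\le E[\exp(-|Az'|^2)]+P(\max_j|(Az')_j|>1).$$
Here we used $\cos^2x\le\exp(-x^2)$ for $|x|\le1$. With $Z$ an independent standard normal vector, the same inequality gives
$$E[\exp(-|Az'|^2)]=E[\exp(i\sqrt2Z^\top Az')]\le E[\exp(-2|A^\top Z|^2)]+P(\max_j\sqrt2|(A^\top Z)_j|>1).$$
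The last expectation equals the product in the lemma. A row or column with squared norm $x$ contributes at most $2\exp(-1/(4x))\le Cx^{640}$ to the two probabilities. Summing over rows and columns completes the proof. □

In Lemmas 2–4, $n\ge100$, and $(g,X),(g_1,X_1),(g_2,X_2),\dots$ are independent and identically distributed. The variable $g$ is real and $X$ is a centered square-integrable vector. We put
$$\Sigma=nE[XX^\top],\qquad v=|\Sigma^{1/2}X|,\qquad Q_k=\sum_{1\le i\ne j\le k}X_i^\top X_j,\qquad W=\sum_{j=1}^ng_j+Q_n.$$
The characteristic function of $W$ is $\varphi$. A real variable of the form $\sum_{j\le k}f_j(g_j,X_j)$ is called additive.

**Lemma 2.** *Suppose*
$$1/4\le\operatorname{trace}(\Sigma^2)\le1,\qquad\|\Sigma\|\le c_0,\qquad 1/n+nE[v^4]+n^2E[|X_1^\top X_2|^3]\le\epsilon.$$
*Set $M(w)=\min(|w|,1/(\epsilon|w|))$. Then, for $k\ge n/20$, additive $L$ and $L'$, and $t\ne u$,*
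$$|E[e^{i(tQ_k+L)}]|\,|E[e^{i(uQ_k+L')}]|\le CM(t-u)^{-10}.$$

*Proof.* Put $w=t-u$ and $M=M(w)$. We may assume that $M$ exceeds a large absolute constant.

Conjugate the second factor and evaluate it on an independent sample $(g_j',X_j')$. The product then becomes a single expectation. Exchange $(g_j,X_j)$ and $(g_j',X_j')$ according to a random sign $\zeta_j$, which does not change the joint law. Given both samples, the phase is an affine function of the signs plus
$$\sum_{i<j}a_{ij}\zeta_i\zeta_j,\qquad a_{ij}=\frac w2U_i^\top U_j,\qquad U_j=X_j-X_j'.$$
Let $I$ and $J$ be disjoint index sets and $A=(a_{ij})_{i\in I,j\in J}$. Fixing the signs outside $I\cup J$, we see that the right-hand side of Lemma 1 bounds the fourth power of the modulus of the conditional expectation given both samples. It remains to find a suitable submatrix $A$.

Let $I$ and $J$ each have $m=\lceil nM^{1/4}/|w|\rceil$ elements and put $K=m|w|/n$. Since $n/|w|\ge M$, we have $M^{1/4}\le K\le2M^{1/4}$. With $a=a_{12}$, the assumptions yield
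$$K^2/4\le m^2E[a^2]\le K^2,\qquad m^2E[|a|^3]\le CK^2\epsilon|w|\le CM^{-1/2},$$
$$m^3E[(E[a^2\mid U_1])^2]\le CK^3\epsilon|w|\le CM^{-1/4}.$$
Let $\hat A$ have entries $\hat a_{ij}=a_{ij}\mathbf 1[|a_{ij}|\le1]$. Both $\hat a^4$ and $(a-\hat a)^2$ are at most $|a|^3$. Entries that share no index are independent. Therefore
$$P(\hat A\ne A)+E[H(\hat A)]+\operatorname{Var}(\operatorname{trace}(\hat A\hat A^\top))\le CM^{-1/4},$$
$$E[\operatorname{trace}(\hat A\hat A^\top)]\ge K^2/4-CM^{-1/2}.$$

The integral operator with kernel $a$, on the $L_2$-space of the law of $U_1$, has norm $|w|\|\Sigma\|/n$. Hence the operator $\mathcal A$ with kernel $\hat a$ satisfies $m\|\mathcal A\|\le c_0K+CM^{-1/4}$. In the expansion of $\operatorname{trace}((\hat A\hat A^\top)^2)$, the terms with a repeated index add up to at most $H(\hat A)$. Each other term has mean $\operatorname{trace}(\mathcal A^4)\le\|\mathcal A\|^2E[a^2]$. So
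$$E[\operatorname{trace}((\hat A\hat A^\top)^2)]\le2c_0^2K^4.$$
By the Markov and Chebyshev inequalities, with probability at least $1/2$ the matrix $A$ satisfies
$$H(A)\le M^{-1/8},\qquad\sum_lx_l\ge K^2/5,\qquad\sum_lx_l^2\le8c_0^2K^4.\tag{4.1}$$

Under (4.1), the $x_l$ not exceeding $80c_0^2K^2$ have sum at least $K^2/10$. Concavity of $\log(1+4x)$ then gives
$$\prod_l(1+4x_l)^{-1/2}\le(1+320c_0^2K^2)^{-1/(1600c_0^2)}=(1+K^2/500)^{-100}\le CM^{-50}.$$
Thus the conditional expectation has modulus at most $CM^{-10}$ as soon as one submatrix satisfies (4.1).

There are at least $\lfloor k/(2m)\rfloor\ge\lfloor M^{3/4}/80\rfloor$ mutually disjoint choices of $(I,J)$, and they give independent submatrices. The probability that all of them violate (4.1) is at most $CM^{-10}$. □

**Lemma 3.** *Under the assumptions of Lemma 2 with $\epsilon\le1$,*
$$\int_{\epsilon^{-1/2}}^{1/\epsilon}|\varphi(t)|\,\frac{dt}t\le C\epsilon.$$

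*Proof.* Lemma 2 gives $|\varphi(t)\varphi(u)|\le C_0M(t-u)^{-10}$ with $C_0\ge1$. For $0<y<1$, let $S_y$ be the set of $t$ in the range of integration with $|\varphi(t)|>y$. Put $b=(C_0/y^2)^{1/10}$ and $\ell=1/(\epsilon b)$.

Taking $u=0$ shows that $S_y\subset(\ell,b\ell]$. Two points of $S_y$ at distance at most $\ell$ are at distance less than $b$. Covering $(\ell,b\ell]$ by at most $b$ intervals of length $\ell$, we find that $S_y$ has measure at most $b^2$. Hence $\int_{S_y}dt/t\le\epsilon b^3=C\epsilon y^{-3/5}$. Now integrate over $y$. □

Let $X_*$ be $N(0,\Sigma/n)$ and put $g_*=|X_*|^2-\operatorname{trace}(\Sigma)/n$. We shall use three types of summands: $(g,X)$, $(g,\zeta X)$ with a random sign $\zeta$, and $(g_*,X_*)$. If all summands are of the third type, the characteristic function of $W$ is
$$\psi_\Sigma(t)=\prod_k(1-2it\lambda_k)^{-1/2}e^{-it\lambda_k},$$
where the $\lambda_k$ are the eigenvalues of $\Sigma$. Let $\Lambda(t)\le1$ be the supremum of $|E[e^{i(tQ_k+L)}]|$ over $k\ge n/20$, additive $L$, and samples from any one of the three types.

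If $\operatorname{trace}(\Sigma^2)\le1$, the normal moments give
$$nE[g_*^2]\le\frac2n,\quad nE[|\Sigma^{1/2}X_*|^4]\le\frac3n,\quad n^2E[(X_*^\top X_*')^4]\le\frac9{n^2},\quad n^2E[(X^\top X_*)^4]=3E[v^4],\tag{4.2}$$
where $X_*'$ is a copy of $X_*$ and $X,X_*,X_*'$ are independent.

**Lemma 4.** *Suppose*
$$\operatorname{trace}(\Sigma^2)\le s^2\le1,\qquad v\le4,\qquad 1/n+nE[v^4]+n^2E[|X_1^\top X_2|^3+(X_1^\top X_2)^4]\le\epsilon.\tag{4.3}$$
*Fix $t$ and put $D=nE[e^{itg}-1]$ and $d=|D|$. Then there is a complex number $\bar\varphi$ with $|\bar\varphi|\le\Lambda(t)$ and $|\bar\varphi-1|\le d+C|t|s$ such that*
$$|\varphi(t)-\psi_\Sigma(t)-D\bar\varphi|\le C\Lambda(t)(|t|+t^6)\big(\epsilon+sd+\sqrt{\epsilon d}\big).$$

*Proof.* We first symmetrize the vectors and then make them normal. In each comparison one or two summands are singled out. The others, which are of at most two types, form the background. Let $R$ be the sum of the background vectors, and let $W^-$ be the statistic $W$ computed from the background.

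*Step 1: a bound that retains the factor $\Lambda(t)$.* Split the background into seven blocks, each containing at least $n/20$ summands of one type. Let $R_1,\dots,R_7$ be the block sums and put $N(x)=\sum_l|x^\top R_l|$. For fixed vectors $z,u_1,\dots,u_p$ with $0\le p\le6$, we claim
$$\Big|E\Big[e^{itW^-+iz^\top R}\prod_{k=1}^pu_k^\top R\Big]\Big|\le\Lambda(t)E\Big[\prod_{k=1}^pN(u_k)\Big].\tag{4.4}$$
Indeed, after the product is expanded over the blocks, each term omits some block. Integrating first over the identically distributed summands of that block yields the factor $\Lambda(t)$.

By Taylor's formula, the functions
$$\cos\alpha,\quad\sin\alpha,\quad\cos\alpha-1,\quad\sin\alpha-\alpha,\quad\cos\alpha-1+\alpha^2/2$$
have the form $\alpha^p\int e^{iy\alpha}\nu_p(dy)$ with $p=0,1,2,3,4$, respectively. Here the $\nu_p$ are complex measures of total variation at most one. We use them with $\alpha=2tX^\top R$, where $X$ is a singled-out vector. By (4.4), in an expectation against $e^{itW^-}$ each such factor may be replaced by $\bar\alpha^p$, where $\bar\alpha=2|t|N(X)$. This gains one overall factor $\Lambda(t)$, as long as the total degree is at most six.

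For all types of singled-out vector and background, the moment formulas for sums, (4.2) and (4.3) give
$$E[\bar\alpha^2\mid g,X]\le Ct^2v^2,\qquad nE[\bar\alpha^4]\le Ct^4\epsilon.\tag{4.5}$$

*Step 2: symmetrization.* Let $\varphi_k$ be the value of $E[e^{itW}]$ when $k$ summands are of the first type and the rest are of the second. Then $\varphi_n=\varphi(t)$. Also $\varphi_1=\varphi_0$, because $Q_n$ is unchanged when all vectors change sign. Hence
$$|\varphi_n-\varphi_0|\le n^2\max_k|\varphi_{k+2}-2\varphi_{k+1}+\varphi_k|.$$

Single out $(g,X)$ and $(g',X')$. Put $b=e^{itg}$, $\alpha=2tX^\top R$ and $\beta=2tX^\top X'$, and let primes refer to the second pair. The second difference equals
$$E\big[e^{itW^-}bb'\zeta\zeta'e^{i(\zeta\alpha+\zeta'\alpha'+\zeta\zeta'\beta)}\big]=E\big[e^{itW^-}bb'(i\sin\beta\cos\alpha\cos\alpha'-\cos\beta\sin\alpha\sin\alpha')\big].$$
As $X$ and $X'$ are centered, the factor after $e^{itW^-}$ may be replaced by
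$$\begin{aligned}&-(b\sin\alpha-\alpha)(b'\sin\alpha'-\alpha')+bb'(1-\cos\beta)\sin\alpha\sin\alpha'\\&\quad+i\beta(b\cos\alpha-1)(b'\cos\alpha'-1)+ibb'(\sin\beta-\beta)\cos\alpha\cos\alpha'.\end{aligned}$$
Put $J=|b-1|+\bar\alpha^2$. Writing $b=1+(b-1)$ and using Step 1, we get
$$|\varphi_n-\varphi_0|\le\Lambda(t)\,n^2E\big[\bar\alpha J\bar\alpha'J'+\beta^2\bar\alpha\bar\alpha'+|\beta|JJ'+|\beta|^3\big].\tag{4.6}$$

We bound the four terms. Since $nE[|b-1|^2]\le2d$, we have $nE[J^2]\le C(d+t^4\epsilon)$. Clearly $n^2E[|\beta|^3]\le8|t|^3\epsilon$, and
$$n^2E[\beta^2\bar\alpha\bar\alpha']\le n^2E[\beta^2\bar\alpha^2]\le Ct^4nE[v^4]\le Ct^4\epsilon.$$
Let $E_0$ denote expectation given the background. The Cauchy–Schwarz inequality for $E_0$ gives
$$n^2E[|\beta|JJ']\le2|t|s\,nE[J^2]\le C|t|s(d+t^4\epsilon)$$
and
$$n^2E[\bar\alpha J\bar\alpha'J']\le E\big[nE_0[\bar\alpha^2]\,nE_0[J^2]\big]\le Ct^2s^2d+Ct^6\max_{k,l}nE[R_k^\top\Sigma R_k\,(X^\top R_l)^4].$$

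For the last expectation, fix $X=x$ and set
$$\lambda(x)=(x^\top\Sigma x)^{1/2}+(nE[(x^\top X_1)^4])^{1/4}.$$
Expand the product as a sum over six indices. A term vanishes if some index occurs only once. In the other terms use $|X_i^\top\Sigma X_j|\le v_iv_j$, where $v_j=|\Sigma^{1/2}X_j|$, and group equal indices. Each group contributes at most $nE[v_1^p|x^\top X_1|^q]$ with $p\le2$, $q\le4$ and $p+q\ge2$.

This factor is at most $C\lambda(x)^q$. For $q\ge2$ use $v_1\le4$, with the Cauchy–Schwarz inequality if $q=3$. For $q\le1$ use also $nE[v_1^2]\le1$. Thus the expectation given $X=x$ is at most $C\lambda(x)^4$, and $nE[\lambda(X)^4]\le C\epsilon$ by (4.3). Now (4.6) yields
$$|\varphi_n-\varphi_0|\le C\Lambda(t)(|t|+t^6)(\epsilon+sd).$$

*Step 3: passage to normal vectors.* Replace the summands of the second type, one at a time, by summands of the third type. Each replacement contributes
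$$E[e^{itW^-}(b\cos\alpha-b_*\cos\alpha_*)]$$
to $\varphi_0-\psi_\Sigma(t)$, where stars refer to $(g_*,X_*)$. Use the identity
$$b\cos\alpha=(1-\alpha^2/2)+(b-1)+(b-1)(\cos\alpha-1)+(\cos\alpha-1+\alpha^2/2)$$
and its starred version.

The first terms cancel in expectation. Over the $n$ replacements, the terms $b-1$ add up to $D\bar\varphi$, where $\bar\varphi$ is the average of the $n$ numbers $E[e^{itW^-}]$. By Step 1 and (4.5), the last two terms contribute at most
$$C\Lambda(t)\big(t^2nE[|b-1|v^2]+t^4\epsilon\big)\le C\Lambda(t)\big(t^2\sqrt{\epsilon d}+t^4\epsilon\big).$$
By (4.2), $n|E[b_*-1]|\le t^2/n$. So the remaining starred terms contribute at most $C\Lambda(t)(t^2+t^4)\epsilon$. This proves the expansion.

Finally, $|\bar\varphi|\le\Lambda(t)$ by (4.4). Each $W^-$ is a sum of at most $n$ copies of $g$ plus a variable with second moment at most $Cs^2$. This gives $|\bar\varphi-1|\le d+C|t|s$. □

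We now return to the setting of Section 1 and drop the subscript $n$. Put $\xi=\xi_1$, $Y=Y_1$ and
$$\delta(s)=nE[\tau^2(sY)]+n|E[\tau(sY)]|,\qquad0<s\le1.$$
The scale $s$ serves in the lower bounds, where it makes the error terms small compared with the leading term.

**Lemma 5.** *Suppose $\eta\le1/100$ and $\delta(s)\le1$. Let $\epsilon=C_1(\eta+s^{1/3}\delta(s))$ with a sufficiently large absolute constant $C_1\geq1$. Then there are pairs $(h_j,X_j)$, given by a common function of $\xi_j$, with the following properties.*

*(a) The vector $X_1$ is centered, (4.3) holds, and $sV/\sigma-\Sigma$ is nonnegative definite.*

*(b) One has $n|E[h_1]|\le\epsilon$, $nE[h_1^2]\le\epsilon^2$ and $P\big(sT\ne\sum_j(sY_j+h_j)+Q_n\big)\le\epsilon$.*

*(c) One has $s^2-\operatorname{trace}(\Sigma^2)\le\epsilon$ and $|E[e^{itsT^*}]-\psi_\Sigma(t)|\le\epsilon t^2|\psi_\Sigma(t)|$.*

*Proof.* Put $Z_j=(s/(n\sigma))^{1/2}\xi_j$, $Z=Z_1$, $\Gamma=sV/\sigma$, $w=|\Gamma^{1/2}Z|$ and $\epsilon_0=\eta+s^{1/3}\delta(s)$. Then $\|\Gamma\|\le s$, $nE[w^2]=s^2$ and
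$$sT=\sum_jsY_j+\sum_{i\ne j}Z_i^\top Z_j.$$
We first construct events $B_j$, defined by a common condition on $\xi_j$, such that $w\le2$ on $B=B_1$ and
$$nE[(1+w^2)\mathbf 1_{B^c}]+nE[w^4\mathbf 1_B]+n^2E[(|Z_1^\top Z_2|^3+(Z_1^\top Z_2)^4)\mathbf 1_{B_1\cap B_2}]\le C\epsilon_0.\tag{4.7}$$
If $\eta=\omega$, the choice $B=\{w\le2\}$ works.

Otherwise $\eta=\operatorname{trace}(V)/(n\sigma)+\theta$. Write $sY=y+\ell$ with $y=|Z|^2-E[|Z|^2]$. Then $E[|Z|^2]\le s\eta$, $y\ge-1$, $E[\ell]=0$ and $nE[\ell^2]\le4\eta$. The elementary inequality $|\tau(a+b)-\tau(a)-b|\le5(\tau^2(a)+b^2)$, applied with $a=sY$ and $b=-\ell$, gives
$$nE[\chi(y)]=nE[\tau^2(y)]-nE[\tau(y)]\le C\delta',\qquad\delta'=\delta(s)+\eta.$$
Take $A=3s^{-1/3}$ and $B=\{|Z|^2\le A\}$. Since $w^2\le s|Z|^2$, we have $w\le2$ on $B$. Also $|Z|^2\le2y$ whenever $|Z|^2>2s\eta$. It follows that
$$nE[|Z|^2\mathbf 1_{B^c}]\le C\delta',\qquad nE[|Z|^2w^2\mathbf 1_B]\le2s^3\eta+CsA\delta'.$$
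The first term of (4.7) is therefore at most $C(1/A+s)\delta'$. On $B_1\cap B_2$ we have $|Z_1^\top Z_2|\le(|Z_1|^2+|Z_2|^2)/2\le A$. So the other two terms are together at most $(2+A)nE[|Z|^2w^2\mathbf 1_B]$. As $sA^2=9s^{1/3}$, this proves (4.7).

Now set
$$m=E[Z\mathbf 1_B]=-E[Z\mathbf 1_{B^c}],\qquad X_j=Z_j\mathbf 1_{B_j}-m,\qquad h_j=(n-1)(2m^\top X_j+|m|^2).$$
Then $\Gamma-\Sigma=nE[ZZ^\top\mathbf 1_{B^c}]+nmm^\top$. Part (a) follows from this, (4.7), Jensen's inequality and $1/n\le\eta$.

The Cauchy–Schwarz inequality gives
$$n^2|m|^2\le nP(B^c)\|\Gamma\|\le C\epsilon_0,\qquad n|\Gamma^{1/2}m|\le nE[w\mathbf 1_{B^c}]\le C\epsilon_0.$$
These imply the moment bounds in (b). The identity in (b) holds on $B_1\cap\dots\cap B_n$.

For (c), we have $s^2-\operatorname{trace}(\Sigma^2)\le2\operatorname{trace}(\Gamma(\Gamma-\Sigma))\le C\epsilon_0$. The function $f(\lambda)=(1-2it\lambda)^{-1/2}e^{-it\lambda}$ has nonincreasing modulus on $[0,\infty)$ and satisfies $|f'(\lambda)|\le2t^2\lambda|f(\lambda)|$. Thus
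$$|f(\lambda')-f(\lambda)|\le t^2(\lambda'^2-\lambda^2)|f(\lambda)|,\qquad0\le\lambda\le\lambda'.$$
The ordered eigenvalues of $\Gamma$ dominate those of $\Sigma$, and $E[e^{itsT^*}]=\psi_\Gamma(t)$. Exchanging the factors one at a time finishes the proof. □

## 5. Proof of the theorems

All assertions are trivial if $\eta>1/100$. We therefore assume $\eta\le1/100$, which implies $n\ge100$.

*Proof of the upper bounds.* Suppose $\rho\le c_0\sigma$. We may assume that $\epsilon=C_1(\delta+\eta)$ is at most $3/4$. Apply Lemma 5 with $s=1$ and take $g_j=\tau(Y_j)+h_j$. Since $nP(|Y|>1)\le\delta$, we have
$$P(T\ne W)\le2\epsilon,\qquad n|E[e^{itg}-1]|\le C\epsilon(|t|+t^2).$$

The assumptions of Lemma 2 hold for the first two types of summands. By (4.2) they hold for the third type with $7\epsilon$ in place of $\epsilon$. Taking $u=0$ and $L'=0$ in that lemma gives
$$\Lambda(t)\le C(1+|t|)^{-10},\qquad|t|\le\epsilon^{-1/2}.$$
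Concavity of the logarithm gives
$$|\psi_\Sigma(t)|=\prod_k(1+4t^2\lambda_k^2)^{-1/4}\le(1+4c_0^2t^2)^{-1/(16c_0^2)}\le C(1+|t|)^{-10}.$$
The same bound holds for the characteristic function $\psi$ of $T^*$. In particular, $T^*$ has a density bounded by $C$. Lemma 4 and Lemma 5(c) now yield
$$|\varphi(t)-\psi(t)|\le C\epsilon(|t|+t^8)(1+|t|)^{-10},\qquad|t|\le\epsilon^{-1/2}.$$

For $\epsilon^{-1/2}\le|t|\le1/\epsilon$ we use Lemma 3 and the bound on $\psi$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) then gives
$$\Delta^*\le2\epsilon+C\int_{-1/\epsilon}^{1/\epsilon}\frac{|\varphi(t)-\psi(t)|}{|t|}\,dt+C\epsilon\le C\epsilon.$$
This is the upper bound of Theorem 2.

The variable $T^*$ is a weighted sum of independent centered chi-square variables. By the classical Berry–Esseen theorem, its Kolmogorov distance from $N(0,2)$ is at most $C\gamma$. This proves the upper bound of Theorem 1 if $\rho\le c_0\sigma$. Otherwise $\gamma\ge c_0^3$, and that bound is trivial.

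*Proof of the lower bounds.* No condition on $\rho$ is used here. Take $s\in(0,1]$ with $\delta(s)\le1$, apply Lemma 5, and set $g_j=sY_j+h_j$. Note that $\epsilon\le C$.

Let $D_s(t)=nE[e^{itsY}-1]$. The inequality $|e^{ity}-1-it\tau(y)|\le C(1+t^2)\tau^2(y)$ gives
$$|D_s(t)|\le C(1+t^2)\delta(s).$$
By Lemma 5(b), the number $D$ of Lemma 4 satisfies
$$|D-D_s(t)|\le|t|\,n|E[h_1]|+|t|\big(2|D_s(t)|\,nE[h_1^2]\big)^{1/2}+t^2nE[h_1^2]\le C(1+t^2)\epsilon.$$
Use Lemma 4 with $\Lambda(t)\le1$ and $|D\bar\varphi-D|\le d^2+C|t|sd$. Together with Lemma 5(b), (c) and $s\delta(s)\le\epsilon$, it gives
$$|E[e^{itsT}]-E[e^{itsT^*}]-D_s(t)|\le C(1+t^8)\mathcal E,\qquad\mathcal E=\epsilon+\sqrt{\epsilon\delta(s)}+\delta(s)^2.\tag{5.1}$$

For real $u$, Taylor's formula applied to each factor of $\psi$ shows that $|\log\psi(u)|\le u^2$ and
$$|\log\psi(u)+u^2|\le C\gamma|u|^3,\qquad|\log\psi(u)+u^2-\tfrac43\gamma(iu)^3|\le C\gamma u^4.$$
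If $a$ and $b$ have nonpositive real parts, then $|e^a-e^b-(a-b)|\le|a-b|\max(|a|,|b|)$. Hence
$$|E[e^{itsT^*}]-e^{-s^2t^2}-\tfrac43\gamma s^3(it)^3|\le C\gamma s^4(1+t^8).\tag{5.2}$$

We treat both theorems at once. For Theorem 1, let $T_0$ be $N(0,2)$, $\gamma_0=\gamma$ and $\Delta_0=\Delta$. For Theorem 2, let $T_0=T^*$, $\gamma_0=0$ and $\Delta_0=\Delta^*$.

Let $f$ be a Schwartz function. Integration by parts gives $|E[f(sT)]-E[f(sT_0)]|\le\Delta_0\int|f'|$. Integrate (5.1), and for Theorem 1 also (5.2), against the Fourier transform of $f$. This yields
$$\big|nE[f(sY)-f(0)]+\tfrac43\gamma_0s^3f'''(0)\big|\le C_f\mathcal R,\qquad\mathcal R=\Delta_0+\mathcal E+\gamma_0s^4,$$
where $C_f$ depends only on $f$. We use three functions in turn.

1. For $f(y)=-e^{-y^2}$ we have $f(y)-f(0)\ge\tau^2(y)/2$ and $f'''(0)=0$. Thus $nE[\tau^2(sY)]\le C\mathcal R$.
2. For $f(y)=y^3e^{-y^2}$ we have $|f|\le\tau^2$ and $f'''(0)=6$. Thus $\gamma_0s^3\le C\mathcal R$.
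3. For $f(y)=ye^{-y^2}$ we have $|f-\tau|\le\tau^2$. Thus $n|E[\tau(sY)]|\le C\mathcal R$.

Adding these bounds and inserting the value of $\epsilon$, we obtain an absolute constant $C_2$ such that
$$\delta(s)+\gamma_0s^3\le C_2\Big(\Delta_0+\eta+\sqrt{\eta\delta(s)}+(s^{1/6}+\delta(s))\delta(s)+\gamma_0s^4\Big).$$
Fix an absolute $s_0\in(0,1)$ with $C_2(s_0^{1/6}+s_0)\le1/4$. Since $C_2\sqrt{\eta\delta(s)}\le\delta(s)/4+C_2^2\eta$, we conclude that
$$\delta(s)+\gamma_0s^3\le C(\Delta_0+\eta)\qquad\text{whenever }s\le s_0\text{ and }\delta(s)\le s_0.\tag{5.3}$$

Suppose first that $\delta(s_0)\le s_0$. The inequalities $\tau^2(y)\le s^{-2}\tau^2(sy)$ and $|\tau(y)-\tau(sy)/s|\le\tau^2(y)/s$ give $\delta\le3s_0^{-3}\delta(s_0)$. So (5.3) with $s=s_0$ yields $\delta+\gamma_0\le C(\Delta_0+\eta)$.

Suppose next that $\delta(s_0)>s_0$. The function $\delta(s)$ is continuous and tends to zero as $s\to0$. Hence $\delta(s)=s_0$ for some $s<s_0$, and (5.3) yields $s_0\le C(\Delta_0+\eta)$.

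Since $\gamma_0\le1$, in both cases
$$\min(1,\delta)+\gamma_0\le C(\Delta_0+\eta).$$
This proves the lower bounds of Theorems 1 and 2. □
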